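# Optimal model averaging for network covariance matrices: a sample size threshold given by graph rigidity

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine how many observations are needed to average covariance estimators optimally on a banded or planar-like network of bounded degree. The data are a fixed number $n$ of centred Gaussian vectors of dimension $p\to\infty$. The covariance matrix has free entries on the diagonal and on the edges, and its eigenvalues lie in a known positive interval. The candidates are any $o(\sqrt p)$ estimators, all computed from the full sample. We prove that weights with expected excess squared Frobenius loss $o(p)$ exist for all such candidates if and only if the network carries only $o(p)$ independent generic equilibrium stresses in dimension $n-1$. These weights are asymptotically optimal whenever the best loss is of order $p$. Bandwidth $d$ thus requires exactly $d+1$ observations, the rook and queen lattices require three and five, and four suffice for all planar networks of bounded degree. We also show that, with one observation, least squares fits of banded and Toeplitz structures cannot in general be averaged optimally. The weights are defined through a minimax problem, for which no efficient algorithm is claimed.

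**Keywords:** *Asymptotic optimality, covariance graph, generic completion rank, graph rigidity, model averaging.*

**JEL codes:** *C13, C21, C52.*

## 1. INTRODUCTION

Data on a network are often recorded only once or a few times, so their covariance matrix has to be estimated through its structure. Anderson (1973) studied covariance matrices that are linear combinations of known matrices. Zou et al. (2017) built these matrices from similarities between units, and Lan et al. (2018) used powers of the adjacency matrix. Several structures are usually plausible, and each can be fitted in several ways. This makes it natural to average the resulting estimators.

The standard aim of model averaging is to match the loss of the best infeasible weights. Hansen (2007) and Wan et al. (2010) achieved this for least squares regressions. Oracle inequalities are available for projection and affine estimators of a mean (Leung and Barron, 2006; Bellec, 2018; Peng, 2026), and for shrinkage estimators that admit an unbiased risk estimate (Barnhard, 2026). Arbitrary estimators are usually handled by sample splitting (Yang, 2001). When $n$ is fixed, however, holding out even one observation can change their losses by a constant factor. Moreover, Dharamshi et al. (2024) showed that a single multivariate Gaussian vector with unknown covariance cannot be split nontrivially into independent parts.

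Zhu et al. (2021) proved that optimal averaging of covariance estimators is possible with $n=1$. Their candidates are polynomials in one adjacency matrix, so a single rotation reduces the problem to a linear regression. They closed by asking what can be done when no such rotation exists, as with banded and Toeplitz structures.

This paper shows that the obstacle they met is intrinsic and determines when it disappears. We consider Gaussian data with bounded spectrum on networks of bounded degree that have separators of planar type, in the regime where losses are of order $p$. Optimal averaging of all candidates is then possible exactly when $n$ reaches a threshold. The threshold is the least $n$ for which the network, viewed as a generic bar framework in $\mathbb R^{n-1}$, has only $o(p)$ redundant bars. From the threshold on, the candidates need no smoothness, no moments and no held-out data. Below it, there are two positive-definite candidates that no method can combine optimally.

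Rigidity is already known to govern the existence of maximum likelihood estimators in Gaussian graphical models (Uhler, 2012; Gross and Sullivant, 2018; Bernstein et al., 2024). Those results concern zeros of the precision matrix and do not address risk. Our impossibility proofs use an idea from empirical Bayes theory (Robbins, 1964), namely that priors with the same marginal distribution cannot be told apart. Most of the work lies in the positive direction, because on a connected network the data do not separate into independent units.

Section 2 describes the model and the weight choice criterion. Section 3 states the threshold theorem. Section 4 treats banded and Toeplitz least squares candidates, and Section 5 treats networks without planar-type separators. Section 6 concludes. The proofs are in the Appendix.

## 2. MODEL SET-UP AND ESTIMATION

### 2.1. Network covariance model

Let $G=G_p$ be a graph on $\{1,\dots,p\}$. Write $\mathcal L(G)$ for the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Let $\mathcal A$ be a further known space of symmetric matrices, of dimension $q\ge 0$. It may consist, for instance, of Toeplitz matrices or of polynomials in an adjacency matrix. The parameter set is

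$$\Theta=\{\Sigma\in\mathcal L(G)+\mathcal A:\ aI\preceq\Sigma\preceq bI\}.$$

We observe a $p\times n$ matrix $Y$ whose columns are independent $N(0,\Sigma)$ vectors. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product. We write $B_i$ for the $i$th row of a matrix $B$, and $Y_{-D}$ for the rows of $Y$ outside a set $D$.

### 2.2. Candidate estimators and weight choice criterion

The candidates $\widehat\Sigma_{(1)},\dots,\widehat\Sigma_{(M)}$ are arbitrary measurable functions of $Y$. Put

$$\widehat\Sigma(w)=\sum_{m=1}^M w_m\widehat\Sigma_{(m)},\qquad L(w)=\|\widehat\Sigma(w)-\Sigma\|^2,\qquad L^*=\inf_{w\in\mathcal H}L(w).$$

The weight set $\mathcal H$ is the unit simplex unless stated otherwise. The upper bounds in Theorems 3.1 and 5.1 hold for any nonempty compact convex $\mathcal H$ depending measurably on $Y$. A feasible constraint $\widehat\Sigma(w)\succeq\delta I$ may therefore be imposed.

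Let $\Pi=\Pi(Y)$ be the orthogonal projection onto the span of the candidates. Choose a measurable $\Theta$-valued statistic $\widetilde\Sigma$ that minimizes

$$\sup_{\Sigma\in\Theta}E_\Sigma\|\Pi(\widetilde\Sigma-\Sigma)\|^2. \tag{2.1}$$

A minimizer exists by Lemma A.1. The proposed weights are a measurable solution of

$$\widehat w\in\arg\min_{w\in\mathcal H}\|\widehat\Sigma(w)-\widetilde\Sigma\|^2. \tag{2.2}$$

DEFINITION 2.1. *Data-driven weights $\widehat w$ are asymptotically optimal if $L(\widehat w)/L^*\to1$ in probability along every sequence or subsequence of parameters $\Sigma\in\Theta$ for which $p/L^*=O_P(1)$.*

The scale $p$ is natural here. The model has $p$ free variances and $n$ is fixed, so the minimax risk is of order $p$.

### 2.3. Stresses of a network

Define

$$\sigma_n(G)=\min_{T\in\mathbb R^{p\times n}}\dim\{B\in\mathcal L(G):BT=0\}. \tag{2.3}$$

The minimum is attained for almost every $T$, so one rank calculation at a random $T$ gives its value. It is the dimension of the space of equilibrium stresses of a generic bar framework on $G$ in $\mathbb R^{n-1}$ (Bernstein et al., 2024, Section 3.1). The least $n$ with $\sigma_n(G)=0$ is the generic completion rank $\operatorname{gcr}(G)$.

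## 3. ASYMPTOTIC OPTIMALITY

All limits are taken as $p\to\infty$. We use the following conditions.

CONDITION (C.1). *The data follow the Gaussian model of Section 2.1. The sample size $n$ and the known bounds $0<a<b<\infty$ are fixed.*

CONDITION (C.2). *There is a graph $G^+$, with degrees bounded by a constant $\Delta$, such that $\mathcal L(G)+\mathcal A\subset\mathcal L(G^+)$. In addition, $q=o(p)$.*

CONDITION (C.3). *There is a constant $c_0$ such that, for every $p$ and every integer $s\ge1$, the nodes of $G$ can be partitioned into sets of size at most $s$ with at most $c_0p/\sqrt s$ edges between different sets.*

REMARK 3.1. Condition (C.2) allows Toeplitz matrices of any fixed bandwidth, and polynomials of any fixed order in the adjacency matrix of a bounded-degree network. Condition (C.3) holds for bands and for finite-range lattices on a square, by cutting them into intervals or boxes. It also holds for planar graphs of bounded degree, because removing $O(p/\sqrt s)$ suitable nodes from a planar graph leaves components of size at most $s$ (Lipton and Tarjan, 1980). None of the conditions concerns the candidates.

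THEOREM 3.1. *Assume Conditions (C.1)–(C.3). For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,n,a,b,\Delta,c_0$, such that for all $p$, $M$ and all candidates the weights (2.2) satisfy*

$$\sup_{\Sigma\in\Theta}E_\Sigma\{L(\widehat w)-L^*\}\le\epsilon p+C_\epsilon\{\sigma_n(G)+q+M\sqrt p\}. \tag{3.1}$$

The benchmark $L^*$ is the realized loss of the best weights, with every candidate fitted on all the data. The next theorem shows that the stress term in (3.1) is the only obstruction.

THEOREM 3.2. *Under Conditions (C.1)–(C.3), the following statements are equivalent.*

*(a) $\sigma_n(G)=o(p)$.*

*(b) For every sequence of candidate sets with $M=o(\sqrt p)$, there are weights such that $\sup_{\Sigma\in\Theta}E_\Sigma\{L(\widehat w)-L^*\}=o(p)$.*

*(c) For every sequence of pairs of $\Theta$-valued candidates, there are asymptotically optimal weights.*

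*If (a) fails, there are $c>0$ and two $\Theta$-valued candidates such that, for infinitely many $p$, every estimator $\widehat\Sigma$ satisfies*

$$\sup_{\Sigma\in\Theta}\Big\{E_\Sigma\|\widehat\Sigma-\Sigma\|^2-\min_{m=1,2}E_\Sigma\|\widehat\Sigma_{(m)}-\Sigma\|^2\Big\}\ge cp. \tag{3.2}$$

Since $\sigma_n$ is nonincreasing in $n$, statements (a)–(c) hold exactly when $n$ is at least a threshold $n^*$.

COROLLARY 3.1. *Under Conditions (C.1) and (C.2), the thresholds are as follows. The lattices have $\sqrt p\times\sqrt p$ nodes.*

| Network $G$ | Threshold $n^*$ |
|---|---|
| No edges | 1 |
| Tree | 2 |
| Band of width $d$ | $d+1$ |
| Rook lattice | 3 |
| Triangular lattice or planar triangulation | 4 |
| Queen lattice | 5 |
| Any planar graph | at most 4 |

REMARK 3.2. After their rotation, the covariance matrices of Zhu et al. (2021) belong to the first row, which explains why one observation can suffice there. Also, (a) is weaker than $n\ge\operatorname{gcr}(G)$. A cycle has $\sigma_2=1$, so two observations suffice for averaging, although they do not identify a mixing distribution on $\Theta$ (Lemma A.4).

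The proof of Theorem 3.1 has three steps.

1. A minimax argument reduces it to showing that, under any prior, a little side information barely changes the posterior mean of $\Sigma$.
2. The Fourier transform of that change is approximately a stress, so the change is small at nodes that no stress can reach.
3. Stresses can still enter a piece of size $s$ through its boundary, which has about $\sqrt s$ nodes. Deleting a large multiple of $\sqrt s$ random nodes leaves most nodes unstressed. At a randomly chosen scale $s$, this deletion costs almost nothing statistically.

The results of this section are proved in Appendices A.1–A.6.

## 4. BANDED AND TOEPLITZ CANDIDATES

The candidates in (3.2) are Bayes estimators. With one observation, failure already occurs for the least squares candidates that Zhu et al. (2021) asked about.

THEOREM 4.1. *Assume Condition (C.1) with $n=1$, and let $G$ be a path. Let the three candidates be the Frobenius projections of $YY^{\mathsf T}$ onto the symmetric tridiagonal Toeplitz, the diagonal and the symmetric tridiagonal matrices. Then no weights are asymptotically optimal. The same holds if $\mathcal H$ is restricted to the simplex weights for which $\widehat\Sigma(w)$ is positive-definite.*

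The proof is given in Appendix A.7.

REMARK 4.1. For least squares candidates a second observation removes the difficulty, by a cross-validation argument like that of Bickel and Levina (2008). Let $S_r$ be the outer product of the $r$th column of $Y$. Suppose that $\widehat\Sigma_{(m)}=n^{-1}\sum_r\Pi_mS_r$, for fixed orthogonal projections $\Pi_m$ of rank $O(p)$ on the symmetric matrices. Let $U_m$ be the average of $\langle\Pi_mS_r,S_{r'}\rangle$ over $r\ne r'$.

The bound $\operatorname{var}\langle B,S_r\rangle\le2b^2\|B\|^2$ gives $E(U_m-\langle\widehat\Sigma_{(m)},\Sigma\rangle)^2=O(p)$. Minimizing $\|\widehat\Sigma(w)\|^2-2\sum_mw_mU_m$ over the simplex therefore has expected excess loss $O(\sqrt{Mp})$. Thresholds above two are the price of allowing arbitrary fitting methods.

## 5. EXTENSIONS TO OTHER NETWORKS

The following weakening of Condition (C.3) covers finite-range lattices on cubes of any dimension.

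CONDITION (C.4). *For each $\delta>0$ there is an $s$ such that every $G_p$ has a partition into sets of size at most $s$ with at most $\delta p$ edges between different sets.*

THEOREM 5.1. *Assume Conditions (C.1) and (C.2), and let (a)–(c) be as in Theorem 3.2.*

*(i) Under Condition (C.4), (c) implies (a). Conversely, (b) and (c) hold if $n\ge2$ and $\sigma_{n-1}(G)=o(p)$.*

*(ii) Without any partition condition, (b) and (c) hold if $n\ge\min\{\Delta+1,\,2\operatorname{gcr}(G)-1\}$ for all $p$.*

Under Condition (C.4) the threshold is thus determined up to one observation. For the cubic lattice, three observations fail and five suffice. The proof is given in Appendix A.8.

## 6. CONCLUDING REMARKS

For Gaussian covariance models with bounded spectrum on bounded-degree networks with planar-type separators, the density of stresses decides whether arbitrary estimators can be averaged optimally. A common eigenbasis corresponds to the case with no edges.

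The results have three limits. First, they concern losses of order $p$ and Gaussian data, so they do not contain the theorems of Zhu et al. (2021), which allow smaller losses and other distributions for their particular candidates. Second, (2.1) is an infinite-dimensional convex problem and $C_\epsilon$ comes from a compactness argument, so we obtain neither a fast algorithm nor an explicit rate. Third, without Condition (C.3) we have only the bounds of Theorem 5.1. The exact threshold for expander networks remains open.

## APPENDIX: PROOFS

The letter $C$ denotes constants that depend only on $n,a,b,\Delta,c_0$ and on any displayed subscripts. Corresponding rows of two elements of $\Theta$ differ by at most $b$ in norm.

A *labelled prior* is a finitely supported prior $\pi$ on $\Theta$ together with a function $J=J(\Sigma)$. For a labelled prior, put

$$\tau=E(\Sigma\mid Y),\qquad \tau^j=E(\Sigma\mid Y,J=j),\qquad \omega=\tau^J-\tau,$$

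$$\alpha_j=\Pr(J=j\mid Y),\qquad h=(E\log^2\alpha_J)^{1/2}.$$

Thus $\omega$ is the change in the posterior mean caused by learning $J$, and $h$ measures the information in $J$. Side information is a familiar tool for controlling posteriors (Montanari, 2008; Barbier, 2021). There it perturbs the experiment, whereas here we need a bound for the unperturbed experiment.

### A.1. Reduction to labelled priors

LEMMA A.1. *The minimum of (2.1) is attained. Suppose that $E\|\omega\|^2\le A_1+A_2h$ for every labelled prior, where $A_1,A_2\geq 0$. Then, for $0<\epsilon<1$,*

$$\sup_{\Sigma\in\Theta}E_\Sigma\{L(\widehat w)-L^*\}\le\epsilon b^2p+A_1+25A_2M/\epsilon.$$

*Proof.* For $w\in\mathcal H$, let $z=\widehat\Sigma(w)-\widehat\Sigma(\widehat w)$. The first-order condition for (2.2) is $\langle z,\widetilde\Sigma-\widehat\Sigma(\widehat w)\rangle\le0$. Since $z=\Pi z$,

$$L(\widehat w)-L(w)\le2\langle z,\Sigma-\widetilde\Sigma\rangle-\|z\|^2\le\|\Pi(\widetilde\Sigma-\Sigma)\|^2.$$

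It is therefore enough to bound the value of (2.1).

The $\Theta$-valued statistics form a closed, bounded, convex subset of $L^2$ of the standard Gaussian measure, so this set is weakly compact. For each $\Sigma$, the risk in (2.1) is convex and norm-continuous on it, and hence weakly lower semicontinuous. The minimum is thus attained. By the minimax theorem of Fan (1953), it equals the supremum of the minimal Bayes risks over finitely supported priors. For such a prior, we take $\widetilde\Sigma=\tau$ and bound $E\|\Pi x\|^2$, where $x=\Sigma-\tau$.

Let $N=\lceil4M/\epsilon\rceil\le5M/\epsilon$. Take independent standard Gaussian $p\times p$ matrices $g_k$ and independent uniform variables $u_k$ on $[0,1]$, for $k\le N$. Define

$$J_k=\Big\lfloor\frac{\langle g_k,\Sigma\rangle}{b\sqrt p}+u_k\Big\rfloor,\qquad \widehat x=\frac1N\sum_{k=1}^N\big(b\sqrt p\,J_k-\langle g_k,\tau\rangle\big)\Pi g_k.$$

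The rounding is unbiased and has variance at most $1/4$. Given $(\Sigma,Y)$, the summands are therefore independent with mean $\Pi x$. Their second moment is at most $(M+2)\|x\|^2+Mb^2p/4\le4Mb^2p$. Hence

$$E\|x-\widehat x\|^2\le E\|x\|^2-E\|\Pi x\|^2+\epsilon b^2p.$$

For fixed $(g,u)$, the vector $J=(J_k)$ is a label and $\tau+\widehat x$ is a function of $(Y,J)$. Its mean squared error is at least that of $\tau^J$, which equals $E\|x\|^2-E\|\omega\|^2$. Averaging over $(g,u)$ gives

$$E\|\Pi x\|^2\le\epsilon b^2p+A_1+A_2E_{g,u}h.$$

To bound $h$, let $\mu(j)=\exp(-N-\sum_k|j_k|)$, which has total mass at most one on $\mathbb Z^N$. Then $E\{\mu(J)/\alpha_J\}\le1$. By Markov's inequality, $\log_+\{\mu(J)/\alpha_J\}$ has $L^2$ norm at most $\sqrt2$. Each $J_k$ has $L^2$ norm at most 2, and

$$0\le-\log\alpha_J\le N+\sum_k|J_k|+\log_+\{\mu(J)/\alpha_J\}.$$

Thus $E_{g,u}h\le3N+\sqrt2\le25M/\epsilon$. ∎

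### A.2. Nodes that no stress can reach

Fix $T\in\mathbb R^{p\times n}$ with entries algebraically independent over $\mathbb Q$. A matrix whose entries are integer polynomials in $T$ has its maximal rank at this $T$, and also at almost every other $T$.

Let $\mathcal N(v)$ consist of $v$ and its neighbours in $G$. For a set of nodes $P$, let $G[P]$ be the induced graph and let $P^\circ=\{v:\mathcal N(v)\subset P\}$. For $D\subset P$, define

$$\mathcal W(P,D)=\{B\in\mathcal L(G):\ B_v=0\text{ for }v\notin P\setminus D,\ \ (BT)_v=0\text{ for }v\in P^\circ\}.$$

Call a node $i$ *free* for $(P,D)$ if $\mathcal N(i)\subset P\setminus D$ and $B_i=0$ for all $B\in\mathcal W(P,D)$.

We shall use two counting bounds:

$$\dim\mathcal W(P,\emptyset)\le\sigma_n(G[P])+n|P\setminus P^\circ|,\qquad \sum_P\sigma_n(G[P])\le\sigma_n(G), \tag{A.1}$$

where the sum runs over any partition. The first follows by imposing the missing equations on $P\setminus P^\circ$. The second holds because a direct sum of stresses is a stress.

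LEMMA A.2. *Assume Conditions (C.1) and (C.2). For every labelled prior there are numbers $\xi_v\ge0$, with $\sum_v\xi_v\le C(q+h\sqrt p)$, that have the following property. If $|P|\le s$ and $i$ is free for $(P,D)$, then for every $\gamma>0$,*

$$E\|E(\omega_i\mid Y_{-D},J)\|^2\le\gamma+C_{s,\gamma}\sum_{v\in P}\xi_v.$$

*Proof.* Let $\phi_\Sigma$ be the density of $Y$. Put $f_j=\sum_{J(\Sigma)=j}\pi(\Sigma)\phi_\Sigma$ and $f=\sum_jf_j$, so that $\alpha_j=f_j/f$. These finite mixtures have Gaussian decay, while $\log\alpha_j$, $\tau$ and their gradients grow at most polynomially. This justifies the integrations by parts below. Write $\partial_{lr}=\partial/\partial y_{lr}$.

*Step 1: definition of $\xi_v$.* We have $\nabla f_j=f_j\nabla\log\alpha_j+\alpha_j\nabla f$ and $\sum_j\nabla\alpha_j=0$. The calculation behind de Bruijn's identity (Stam, 1959) then gives

$$
\begin{aligned}
E\|\nabla\log\alpha_J\|^2&=\sum_j\int\langle\nabla f_j,\nabla\log\alpha_j\rangle\\
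&=-E\big[\log\alpha_J\,\{\|\Sigma^{-1}Y\|^2-n\operatorname{tr}\Sigma^{-1}\}\big]\le h\sqrt{2np}/a.
\end{aligned}
$$

The inequality holds because, given $\Sigma$, the term in braces has mean zero and variance $2n\operatorname{tr}\Sigma^{-2}$.

Next, put $\rho_v=\sum_{l\notin\mathcal N(v)}E(\Sigma_{vl}-\tau_{vl})^2$. The component of $\Sigma$ orthogonal to $\mathcal L(G)$ lies in a known space of dimension at most $q$. Each of its orthonormal coordinates has an unbiased quadratic estimator with variance at most $2b^2$. Hence $\sum_v\rho_v\le2b^2q$. Define

$$\xi_v=\rho_v+E\|(\tau\nabla\log\alpha_J)_v\|^2.$$

Since $0\preceq\tau\preceq bI$, the bound on $\sum_v\xi_v$ follows.

*Step 2: an equilibrium equation.* Let $F^j=f_j(\tau^j-\tau)=\sum_{J(\Sigma)=j}\pi(\Sigma)(\Sigma-\tau)\phi_\Sigma$. For any first partial derivative $\partial$, we have $f\,\partial\tau=\sum_\Sigma\pi(\Sigma)(\Sigma-\tau)\partial\phi_\Sigma$ and $E(\partial\log\phi_\Sigma)^2\le1/a$. By the Cauchy–Schwarz inequality,

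$$\sum_j\int|\partial F^j_{vl}|\le2a^{-1/2}\{E(\Sigma_{vl}-\tau_{vl})^2\}^{1/2}. \tag{A.2}$$

The Gaussian identity $\sum_l\Sigma_{vl}\partial_{lr}\phi_\Sigma=-y_{vr}\phi_\Sigma$, which underlies Stein (1981), gives

$$\sum_l\partial_{lr}(f_j\tau^j_{vl})=-y_{vr}f_j,\qquad \sum_l\partial_{lr}(f\tau_{vl})=-y_{vr}f.$$

As $f_j\tau=\alpha_jf\tau$, subtraction yields $\sum_l\partial_{lr}F^j_{vl}=-f_j(\tau\nabla\log\alpha_j)_{vr}$. At most $\Delta$ nonzero terms on the left have $l\notin\mathcal N(v)$, and (A.2) bounds them. Therefore

$$\sum_j\int\Big|\sum_{l\in\mathcal N(v)}\partial_{lr}F^j_{vl}\Big|\le C\xi_v^{1/2}. \tag{A.3}$$

*Step 3: stability of the equation.* Let $S=P\setminus D$. For smooth $u:\mathbb R^{S\times n}\to\mathcal L(G[S])$, define

$$\|u\|_*=\int\{(1+\|y\|)\|u\|+\|\nabla u\|\}\,dy,\qquad (\mathcal Du)_{vr}=\sum_{l\in S}\partial_{lr}u_{vl}\quad(v\in P^\circ\setminus D).$$

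We claim that, for every $\beta>0$ and every $u$ with $\|u\|_*<\infty$,

$$\|u_i\|_{L^1}\le\beta\|u\|_*+C_{s,\beta}\|\mathcal Du\|_{L^1}. \tag{A.4}$$

We argue as in Ehrling's lemma. If no constant works, there are functions $u^{(k)}$ with $\|u^{(k)}\|_*=1$, $\|u^{(k)}_i\|_{L^1}>\beta$ and $\|\mathcal Du^{(k)}\|_{L^1}\to0$. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^1$ to some $u$. The limit has $u_i\ne0$ and satisfies $\mathcal Du=0$ in the sense of distributions.

Its Fourier transform then satisfies $(\widehat u(T')T')_v=0$ for all $T'\in\mathbb R^{S\times n}$ and all $v\in P^\circ\setminus D$. Freeness of $i$ is an equality of two generic ranks, so for almost every $T'$ these equations force $\widehat u_i(T')=0$. Thus $u_i=0$, a contradiction. Up to relabelling there are finitely many choices of $(G[P],P^\circ,D,i)$ with $|P|\le s$, so the constant is uniform.

*Step 4: conclusion.* Fix $j$ and $y_{-P}$. Let $u^j$ consist of the entries of $\int F^j\,dy_D$ on the diagonal and edges of $G[S]$. Derivatives $\partial_{lr}$ with $l\in D$ integrate to zero, so (A.3) gives

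$$\sum_j\int\|\mathcal Du^j\|_{L^1}\,dy_{-P}\le C\sum_{v\in P}\xi_v^{1/2}.$$

By (A.2) and $|F^j_{vl}|\le bf_j$, we also have $\sum_j\int\|u^j\|_*\,dy_{-P}\le C_s$.

Apply (A.4), integrate over $y_{-P}$ and sum over $j$. This controls the entries of $E(\omega_i\mid Y_{-D},J)$ indexed by $\mathcal N(i)$. The other entries contribute at most $\rho_i^{1/2}$, because $\omega=E(\Sigma-\tau\mid Y,J)$. Hence

$$E\|E(\omega_i\mid Y_{-D},J)\|\le C_s\beta+C_{s,\beta}\sum_{v\in P}\xi_v^{1/2}.$$

Finally use $\|\omega_i\|\le b$, choose $\beta$ small, and apply $\xi^{1/2}\le\delta+\xi/\delta$ with $\delta$ small. ∎

### A.3. Deleting nodes at a random scale

Consider the following construction. Let $R\ge1$, and let $U$ be a set of nodes whose pairwise distances in $G^+$ exceed $R$. For $t>0$, let $U^*$ consist of those $l\in U$ such that $\|Y_v\|\le t$ for all $v\ne l$ within $G^+$-distance $R$ of $l$. The set $U^*$ is a function of $Y_{-U}$.

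Let $K=2^{k_0}$ for an integer $k_0\geq 0$. For $k_0<k\le k_0+N$, let $V_k$ be a fixed set of at most $4^k$ nodes. Draw $k$ uniformly from this range. Then put each node of $U^*\cap V_k$ into $D$ independently, with probability $\eta_k=K2^{-k}$. Let $\mathcal G$ be the $\sigma$-field generated by $(k,D,Y_{-D},J)$.

LEMMA A.3. *Assume Conditions (C.1) and (C.2). There is an $R$, depending only on $a$ and $b$, for which the following holds. Given $\epsilon,t,K$, there is an $N$, depending only on these and on $n,a,b,\Delta$, such that*

$$E\|\omega_i-E(\omega_i\mid\mathcal G)\|^2\le\epsilon$$

*for every labelled prior, every node $i$, and all $U$ and $V_k$ as above.*

*Proof. Step 1: conditional independence on $U$.* We approximate the inverse by a polynomial, as in Demko et al. (1984). For a small $\delta>0$, take a polynomial of degree at most $R$ that is within $\delta$ of $1/x$ on $[a,b]$. Let $Q$ be its value at $\Sigma$, and put $\Omega=\Sigma^{-1}$. Entries of $Q$ vanish between nodes at $G^+$-distance greater than $R$, so $Q_{UU}$ is diagonal.

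Given $(\Sigma,Y_{-U})$, the matrix $Y_U$ has mean $-\Omega_{UU}^{-1}\Omega_{U,-U}Y_{-U}$, and its columns are independent with covariance $\Omega_{UU}^{-1}$. For small $\delta$, the diagonal matrix $\Gamma=Q_{UU}^{-1}-2b^2\delta I$ satisfies

$$0\preceq\Omega_{UU}^{-1}-\Gamma\preceq4b^2\delta I,\qquad (a/2)I\preceq\Gamma\preceq bI.$$

Also, $\Omega_{UU}^{-1}\Omega_{U,-U}$ and $Q_{UU}^{-1}Q_{U,-U}$ differ by $O(\delta)$ in operator norm. On an enlarged probability space we can therefore write

$$Y_U=X+\Gamma^{1/2}Z,\qquad X=-Q_{UU}^{-1}Q_{U,-U}Y_{-U}+X'.$$

Here $Z$ is standard Gaussian and independent of the $\sigma$-field $\mathcal F$ generated by $(\Sigma,Y_{-U},X)$. Given $\Sigma$, each row $X'_l$ is $N(0,\lambda_lI_n)$ with $\lambda_l=O(\delta)$. The implied constants depend only on $a$ and $b$. Fix $\delta$ so that $\lambda_l\le a/8$; this fixes $R$.

Given $\mathcal F$, the rows $Y_l$, $l\in U$, are independent, with the densities $\varphi_l$ of $N(X_l,\Gamma_{ll}I_n)$. Let $g$ be the uniform density on the unit ball of $\mathbb R^n$, and put $\chi_l=\int g^2/\varphi_l$. If $l\in U^*$, then $\|X_l-X'_l\|\le Ct$, and so $\chi_l\le C_t\exp(2\|X'_l\|^2/a)$. Since $\lambda_l\le a/8$,

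$$E\{\chi_l1(l\in U^*)\}\le C_t. \tag{A.5}$$

*Step 2: replacing the deleted rows is hard to detect.* Form $Y^\dagger$ by replacing the rows of $Y$ in $D$ with independent draws from $g$. Given $\mathcal F$, the likelihood ratio of $Y^\dagger_U$ to $Y_U$ is $\bar\Lambda=N^{-1}\sum_k\Lambda_k$, where

$$\Lambda_k=\prod_{l\in U^*\cap V_k}\Big[1+\eta_k\Big\{\frac{g(Y_l)}{\varphi_l(Y_l)}-1\Big\}\Big].$$

This is a sparse mixture, as in Donoho and Jin (2004), averaged over scales. Call $k$ *regular* if $\sum_{l\in U^*\cap V_k}\chi_l\le A4^k$, where $A>0$ is chosen below. This event belongs to $\mathcal F$, and by (A.5) it fails with probability at most $C_t/A$. For regular $k\le k'$, independence gives

$$\operatorname{cov}(\Lambda_k,\Lambda_{k'}\mid\mathcal F)\le\exp(\eta_k\eta_{k'}A4^k)-1\le2^{k-k'}e^{AK^2}.$$

We always have $E(|\Lambda_k-1|\mid\mathcal F)\le2$. Treating regular and irregular scales separately,

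$$E|\bar\Lambda-1|\le2C_t/A+(3e^{AK^2}/N)^{1/2}=:\beta.$$

Choose $A$, and then $N$, so that $4b^2\beta\le\epsilon$.

*Step 3: conclusion.* The estimator $\tau^J_i(Y^\dagger)$ uses only $\mathcal G$ and independent randomness. Hence

$$E\|\Sigma_i-E(\Sigma_i\mid\mathcal G)\|^2\le E\|\Sigma_i-\tau^J_i(Y^\dagger)\|^2\le E\|\Sigma_i-\tau^J_i(Y)\|^2+b^2\beta.$$

Because $\tau^J=E(\Sigma\mid Y,J,k,D)$, Pythagoras' theorem gives $E\|\tau^J_i-E(\Sigma_i\mid\mathcal G)\|^2\le b^2\beta$. The same argument without the label gives $E\|\tau_i-E(\Sigma_i\mid k,D,Y_{-D})\|^2\le b^2\beta$. So $\omega_i$ lies within $2b\sqrt\beta$ in $L^2$ of a $\mathcal G$-measurable vector. ∎

### A.4. Proof of Theorem 3.1

Fix $0<\epsilon<1$ and a labelled prior, and take $R$ from Lemma A.3. Colour the nodes with $c_1=(\Delta+1)^R$ colours so that nodes of the same colour are at $G^+$-distance greater than $R$. Choose $t$ with $c_1nb/t^2\le\epsilon$, then $K=2^{k_0}\ge1/\epsilon$, and then $N$ as in Lemma A.3.

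For each scale $k$, take the partition given by Condition (C.3) with $s=4^k$. Let $P_k(i)$ be the part containing $i$. For each node $i$, apply Lemma A.3 with $U$ the colour class of $i$ and $V_k=P_k(i)\setminus\{i\}$. Call the resulting deleted set $D_i$. It is disjoint from $\mathcal N(i)$. Let $\mathcal E_i$ be the event that $i$ is not free for $(P_k(i),D_i)$.

*Step 1: most nodes become free.* Condition on $Y$ and $k$. Fix a part $P$ and a colour class $U$. Let $D(\eta)$ contain each node of $U^*\cap P$ independently with probability $\eta$, and put

$$\psi(\eta)=\sum_{i\in U^*\cap P}\Pr\big\{B_i\ne0\text{ for some }B\in\mathcal W(P,D(\eta)\setminus\{i\})\big\}.$$

The space $\mathcal W(P,D)$ shrinks as $D$ grows, so $\psi$ is nonincreasing. On the event in the $i$th summand, deleting $i$ lowers the dimension by at least one. Differentiating the product measure, as in Russo's formula, gives

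$$-\frac{d}{d\eta}E\dim\mathcal W(P,D(\eta))\ge\psi(\eta).$$

Integrating from $0$ to $\eta_k$, we obtain $\eta_k\psi(\eta_k)\le\dim\mathcal W(P,\emptyset)$.

The event $\mathcal E_i$ can occur only if $i\notin U^*$, or $i\notin P_k(i)^\circ$, or $i$ is counted by $\psi$. The first case has probability at most $\epsilon$, by the choice of $t$. The second concerns at most $2c_0p2^{-k}$ nodes. For the third, we use (A.1) and $1/\eta_k=2^k/K\le2^N$. Summing over parts and colours,

$$\sum_i\Pr(\mathcal E_i)\le\epsilon p+\frac{2c_0p}{K}+c_1\Big\{2^N\sigma_n(G)+\frac{2nc_0p}{K}\Big\}\le C\epsilon p+C_\epsilon\sigma_n(G). \tag{A.6}$$

*Step 2: free nodes contribute little.* The conditional law of $(k,D_i)$ given $(\Sigma,Y)$ depends only on $Y_{-U}$, and $D_i\subset U$. On the event that $D_i$ equals a given set $D'$, we therefore have $E(\omega_i\mid\mathcal G)=E(\omega_i\mid Y_{-D'},J)$. By Lemma A.3,

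$$E\|\omega_i\|^2\le\epsilon+b^2\Pr(\mathcal E_i)+\sum_{(k,D')}E\|E(\omega_i\mid Y_{-D'},J)\|^2,$$

where the sum runs over the pairs such that $i$ is free for $(P_k(i),D')$.

With $s=4^{k_0+N}$, there are at most $N2^s$ such pairs. Apply Lemma A.2 to each of them with $\gamma=\epsilon/(N2^s)$, and sum over $i$. For each $k$, a given node belongs to $P_k(i)$ for at most $s$ values of $i$. Together with (A.6), this gives

$$E\|\omega\|^2\le C\epsilon p+C_\epsilon\{\sigma_n(G)+q+h\sqrt p\}.$$

Lemma A.1 now yields (3.1), after rescaling $\epsilon$. ∎

### A.5. Proof of Theorem 3.2

LEMMA A.4. *Let $H$ be a graph with $\sigma_n(H)>0$. There are two priors $\pi_1,\pi_2$, with densities on $\{S\in\mathcal L(H):aI\prec S\prec bI\}$, that give the same marginal law to $n$ observations but have different posterior mean functions.*

*Proof.* Let $\Phi(T)$ be the projection of $TT^{\mathsf T}$ onto $\mathcal L(H)$. A matrix $B\in\mathcal L(H)$ is orthogonal to the range of the differential of $\Phi$ at $T$ exactly when $BT=0$. The differential is therefore nowhere surjective. By the Jacobian criterion for algebraic independence, there is a nonzero polynomial $F$ on $\mathcal L(H)$ with $F\circ\Phi=0$. Take $F$ of least degree, and use orthonormal coordinates. Then some partial derivative satisfies $(\partial_eF)\circ\Phi\not\equiv0$.

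Let $\varphi$ be a smooth probability density with compact support in the stated set. Put $\nu=F(2\nabla)\varphi$ and $\Psi(X)=\int e^{-\langle S,X\rangle/2}\varphi(S)\,dS>0$. Integration by parts gives

$$\int e^{-\langle S,X\rangle/2}\nu(S)\,dS=F(X)\Psi(X).$$

The characteristic function of the data given $S$ is $e^{-\langle S,\Phi(T)\rangle/2}$. Hence $\int\phi_S\,\nu(S)\,dS=0$, and in particular $\int\nu=0$. On the other hand, the Fourier transform of $\int S_e\phi_S\,\nu(S)\,dS$ is $-2(\Psi\,\partial_eF)\circ\Phi$, which is not identically zero. The normalized positive and negative parts of $\nu$ are the required priors. ∎

LEMMA A.5. *Suppose that, under a sequence or subsequence of priors on $\Theta$, $\Pr(L^*\ge cp)\to1$ for some $c>0$. If $\widehat w$ is asymptotically optimal, then $L(\widehat w)/L^*\to1$ in probability under these priors.*

*Proof.* Otherwise there is a $c'>0$ such that, along a subsequence, the set of $\Sigma$ with $\Pr_\Sigma\{L(\widehat w)\ge(1+c')L^*\}\ge c'$ has prior mass at least $c'$. Put $\delta_p=\Pr(L^*<cp)$. By Markov's inequality, the set of $\Sigma$ with $\Pr_\Sigma(L^*<cp)\le\sqrt{\delta_p}$ has mass tending to one. Parameters chosen in both sets contradict Definition 2.1. ∎

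*Proof of the theorem.* Theorem 3.1 shows that (a) implies (b), and Markov's inequality shows that (b) implies (c). The rest of the proof uses only Condition (C.4), which is implied by (C.3).

Suppose that $\sigma_n(G)\ge\delta p$ along a subsequence. Partition the nodes into parts of size at most $s$, with at most $\delta p/2$ edges between parts. A stress that vanishes on those edges is a direct sum of stresses of the parts. Hence $\sum_P\sigma_n(G[P])\ge\delta p/2$. Each term is at most $s^2$, and there are finitely many graphs on at most $s$ nodes. Along a further subsequence, $N\ge c'p$ of the parts are therefore copies of one graph $H$ with $\sigma_n(H)>0$.

Take $\pi_1,\pi_2$ from Lemma A.4, with posterior mean functions $t_1,t_2$. Draw $J$ uniformly from $\{1,2\}$. Let $\Sigma$ be block diagonal, with independent $\pi_J$ blocks on the $N$ copies and $aI$ on the other nodes. Then $J$ is independent of $Y$. Define the candidates $\widehat\Sigma_{(j)}=E(\Sigma\mid Y,J=j)$, which take values in $\Theta$. Every estimator satisfies

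$$E\|\widehat\Sigma-\Sigma\|^2-E\|\widehat\Sigma_{(J)}-\Sigma\|^2=E\|\widehat\Sigma-\widehat\Sigma_{(J)}\|^2\ge\tfrac14N\,E\|t_1-t_2\|^2\ge cp.$$

This proves (3.2).

For any simplex weights it follows that $E\{L(\widehat w)-L^*\}\ge cp$, while $L^*\le L(\widehat w)\le b^2p$. So $L(\widehat w)/L^*$ does not tend to one under this prior. By the law of large numbers, given $J$, the quadratic function $L(w)/N$ converges uniformly on the simplex. Its limit is at least the Bayes risk of one block under $\pi_J$, which is positive. Lemma A.5 shows that (c) fails. ∎

### A.6. Proof of Corollary 3.1

Condition (C.3) holds by Remark 3.1. If $G$ has $e$ edges, counting the equations in (2.3) gives $\sigma_n(G)\ge e-(n-1)p$.

Conversely, suppose that the nodes can be ordered so that each has at most $n-1$ later neighbours. Any $n$ rows of a generic $T$ are linearly independent. The equation $BT=0$ then forces the rows of $B$ to vanish one after another, so $\sigma_n(G)=0$.

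Empty graphs, trees, bands of width $d$, and the rook, triangular and queen lattices have $\kappa p-o(p)$ edges, with $\kappa=0,1,d,2,3,4$ respectively. Each has an ordering with at most $\kappa$ later neighbours per node. Hence $n^*=\kappa+1$.

Every planar graph has $\operatorname{gcr}(G)\le4$ (Gross and Sullivant, 2018, proof of Corollary 3.11 in the arXiv version). A triangulation has $3p-6$ edges, so $\sigma_3(G)\ge p-6$. ∎

### A.7. Proof of Theorem 4.1

Rescale so that $a=1-\rho$ and $b=1+\rho$, with $0<\rho<1$, and let $p$ be even. Under prior $j\in\{1,2\}$, the matrix $\Sigma$ has independent $2\times2$ diagonal blocks distributed as

$$S^{(1)}=(1+\rho\cos\theta)I\qquad\text{or}\qquad S^{(2)}=I+\rho\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},$$

where $\theta$ is uniform on $[0,2\pi)$. For each $u\in\mathbb R^2$, both $u^{\mathsf T}S^{(1)}u$ and $u^{\mathsf T}S^{(2)}u$ have the law of $\|u\|^2(1+\rho\cos\theta)$. Comparing characteristic functions shows that $Y$ has the same law under both priors.

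Put $x=w_2+w_3$ and $z=w_3$. The Toeplitz candidate converges to $I$ in operator norm, in probability. By the law of large numbers, under prior $j$, $L(w)/p$ converges uniformly on the simplex to

$$\ell_j(x,z)=j\rho^2/2+\zeta_0x^2-\rho^2x+\zeta_1z^2-(j-1)\rho^2z,$$

where $\zeta_0=2+3\rho^2/2$ and $\zeta_1=2+\rho^2/2$. Both limits are bounded away from zero.

Let $x_0=\rho^2/(2\zeta_0)$. With probability tending to one, the points $(x_0,0)$ and $(x_0,x_0/2)$ belong to both weight sets in the theorem. Indeed, $\widehat\Sigma_{(2)}\succeq0$ and

$$\widehat\Sigma_{(2)}+\widehat\Sigma_{(3)}=\operatorname{diag}(Y)(2I+A)\operatorname{diag}(Y)\succeq0,$$

where $A$ is the adjacency matrix of the path.

Suppose that $\widehat w$ is asymptotically optimal. By Lemma A.5, the loss ratio tends to one under each prior. The function $\ell_1$ has its unique minimum at $(x_0,0)$, so $\widehat w_3\to0$ in probability under the first prior. The same holds under the second prior, because $Y$ has the same law. But $\zeta_1x_0/2<\rho^2$, so

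$$\min_x\ell_2(x,0)=\ell_2(x_0,0)>\ell_2(x_0,x_0/2).$$

The loss ratio therefore cannot tend to one under the second prior, a contradiction. ∎

### A.8. Proof of Theorem 5.1

Appendix A.5 showed that (c) implies (a) under Condition (C.4).

For the sufficiency statements, it is enough to find, for each $\epsilon>0$, sets $P(i)$ with two properties. Their sizes, and the number of them containing any one node, are bounded uniformly in $p$. Moreover, all but $C\epsilon p+o(p)$ nodes $i$ are free for $(P(i),\emptyset)$. Lemma A.2 then gives

$$E\|\omega\|^2\le C\epsilon p+o(p)+C_\epsilon(q+h\sqrt p),$$

and Lemma A.1 gives (b), hence (c).

*(i)* Use the partition in Condition (C.4) with $\delta=\epsilon$, and fix a part $P$. Write $T=(T',t)$, where $t$ is the last column. Let $\mathcal W'$ be the space $\mathcal W(P,\emptyset)$ formed with $T'$ in place of $T$. Write $B^\circ$ for the rows of $B$ in $P^\circ$. For $x\in\mathbb R^p$, define $\Psi_x(B)=B^\circ x$ on $\mathcal W'$. Then $\mathcal W(P,\emptyset)=\ker\Psi_t$, and $\Psi_t$ has maximal rank among the maps $\Psi_x$.

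We use a standard argument for locally linearly dependent operators (see Brešar and Šemrl, 1999). Let $B\in\ker\Psi_t$, and suppose that $B^\circ x$ lies outside the range of $\Psi_t$ for some $x$. Since $\Psi_{t+\lambda x}(B)=\lambda B^\circ x$, the map $\Psi_{t+\lambda x}$ has larger rank than $\Psi_t$ for small $\lambda\ne0$. This is impossible, so $\operatorname{rank}B^\circ\le\dim\mathcal W'$.

Each column of $B^\circ$ has at most $\Delta+1$ nonzero entries. By considering a basis of columns, we see that $B^\circ$ has at most $(\Delta+1)\dim\mathcal W'$ nonzero rows. A generic element of $\mathcal W(P,\emptyset)$ has a nonzero row at every node of $P^\circ$ that is not free. By (A.1), applied with $n-1$ columns, the total number of nodes that are not free is at most $C\epsilon p+(\Delta+1)\sigma_{n-1}(G)$.

*(ii)* Remove nodes in rounds. Each round removes all nodes that have at most $n-1$ remaining neighbours. If $n\ge\Delta+1$, the first round removes every node.

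Otherwise let $g=\operatorname{gcr}(G)$, so that $n\ge2g-1$. Every subgraph has $\sigma_g=0$. By the count in Appendix A.6, its average degree is at most $2(g-1)\le n-1$. Each round therefore removes at least a fraction $1/n$ of the remaining nodes.

Choose $R$ with $(1-1/n)^R\le\epsilon$ and $R\geq 1$, and let $P(i)$ be the ball of radius $R$ about $i$ in $G$. Let $B\in\mathcal W(P(i),\emptyset)$. We show by induction on $r$ that $B_v=0$ whenever $v$ is removed in round $r$ and lies within distance $R-r$ of $i$. Such a node belongs to $P(i)^\circ$. Its previously removed neighbours have zero rows by the induction hypothesis, so $B_v$ has at most $n$ nonzero entries. The equation $(BT)_v=0$ then gives $B_v=0$.

Every node $i$ removed within $R$ rounds is thus free for $(P(i),\emptyset)$, and at most $\epsilon p$ nodes remain. The sizes and overlaps of the balls are at most $(\Delta+1)^R$. ∎
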